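# One Word per Point: The Exponent 4 in One-Dimensional Clustering Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PRONE algorithm of Charikar, Henzinger, Hu, Vötsch and Waingarten replaces each data point by one number, a Gaussian projection, and computes an $\widetilde O(k^4)$-approximate $k$-means partition from these numbers. We show that no other way of reducing each point to one machine word improves the exponent. The reduction may be an arbitrary nonlinear function, and the algorithm that reads the words may take unlimited time. More generally, for every real $t>0$, the best ratio obtainable from $t$ words per point lies between $\Omega(k^{4/t}/\log k)$ and $O(k^{4/t})$. For failure probability $\delta\le 1/\log k$, it is $\Theta((k^2/\delta)^{2/t})$. The exponent is unchanged if the reduction may use polylogarithmically many bits of information about the whole dataset. Finally, if the output may have more than $k$ clusters, the optimal exponent becomes $\max\{4/t-1,\,2/t\}$. It is reached with $2k$ clusters, and no larger number improves it.

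## 1 Introduction

A standard way to cluster a large high-dimensional dataset is to shrink every point first. One pass replaces each point by a short summary, and the clusters are computed from the summaries. For $k$-means, a random projection to $O(\log k)$ dimensions loses only a constant factor [CEM+15, MMR19].

Charikar, Henzinger, Hu, Vötsch and Waingarten [CHH+23] took this approach down to one dimension. Their algorithm PRONE projects the data onto a Gaussian direction and runs $k$-means++ seeding [AV07] on the line. The resulting partition has approximation ratio $O(k^4\log k)$, regardless of the number of points. They also experiment with directions chosen from the variance or covariance of the data, and they ask whether other ways of projecting to constant dimension give better guarantees.

The factor $k^4$ arises because two of the $k$ optimal centers may land about $k^2$ times closer on the line than they were. This could be an artifact of the method. A machine word can hold hash values, a position on a space-filling curve, or pieces of many projections, and it need not be interpreted as a point on a line. This leads to the following question.

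> How good a $k$-means clustering can be recovered from $t$ machine words per point, if the words may be computed and used in any way?

Three lines of work bear on it.

A. **Gaussian projections.** *Plus:* The analysis of [CHH+23] extends directly to $t$ Gaussian directions and gives exponent $4/t$ for integer $t$. *Minus:* It gives no lower bound.

B. **Lower bounds for projections.** *Plus:* Narayanan, Silwal, Indyk and Zamir [NSIZ21] use a closest-pair instance to show that a Gaussian projection to $o(\log k)$ dimensions has unbounded ratio. *Minus:* The result concerns one particular map, followed by clustering in its image.

C. **Lower bounds for distance sketches.** *Plus:* Jayram and Woodruff [JW13] and Molinaro, Woodruff and Yaroslavtsev [MWY13] handle arbitrary encodings. *Minus:* Their task is to estimate distances within $1\pm\varepsilon$, which a clustering need not do. They also determine the number of bits only up to a constant factor. In our question, that constant is the exponent of $k$.

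**Theoretical Results.** We determine the exponent for every real $t>0$.

- With one word per point, every method has ratio $\Omega(k^4/\log k)$. PRONE is therefore optimal up to $O(\log^2k)$. With $t$ words the exponent is $4/t$: two words give $k^2$, and half a word gives $k^8$. For failure probability at most $1/\log k$, our upper and lower bounds agree up to a constant factor.
- The exponent persists if the encoding is first tuned to the dataset through a description of polylogarithmic length. This covers the variance and covariance variants of PRONE, as well as learned encoders of that size.
- Some applications, including coreset construction, tolerate extra clusters. For one word per point, extra clusters lower the exponent from 4 to 3 and no further. From two words on, they halve it.

**Related Work.** Bit lower bounds for clustering are known for distributed protocols [CSWZ16], turnstile streams [DDWY23], and data structures that store the cost function [ZTHH24]. Li, Lin, Woodruff and Zhang [LLWZ22] study streaming with large approximation factors. Indyk and Wagner [IW21] give tight bounds for compressing a metric when the encoder sees all the points. We know of no earlier tight relation between bits per point and the ratio for $k$-means.

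Our proofs use several known ideas. Hiding information at geometrically spaced scales and applying the chain rule is the augmented-indexing method, as in [JW13, MWY13]. Bounding decoding error through the distribution of a likelihood ratio follows [VH94]. Our sketch treats each scale separately, as in [KOR00], and quantizes projections periodically, as in [Bou12]. Its analysis adapts the lifting argument of [CEM+15, CHH+23].

## 2 Overview of Our Results and Proof Techniques

A dataset is a list $X=(x_1,\dots,x_n)$ of points in $\mathcal U=\{0,\dots,2^w-1\}^d$, with repetitions allowed. Thus each coordinate occupies one $w$-bit word. A *$b$-bit scheme* operates as follows.

1. It uses random coins to choose an arbitrary function $F:\mathcal U\to\{0,1\}^b$, the *encoder*. The choice may depend on all numerical parameters, including $n$ and $k$.
2. An arbitrary *decoder* receives the coins and the *messages* $F(x_1),\dots,F(x_n)$. It outputs a partition of $[n]$ into at most $k$ parts.
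3. The partition is evaluated on the original points, using the best center for each part.

The scheme has *ratio $\alpha\ge1$ with probability $p$* if, on every dataset, the cost is at most $\alpha$ times the optimum with probability at least $p$. When the failure probability is $\delta\in(0,1/2]$, we say that the scheme uses *$t$ words per point* if
$$b\le tw+O(\log(kd/\delta)).$$
PRONE keeps its guarantee when implemented with one word per point (Remark 6.5).

Our lower bounds assume that $k$ exceeds a constant and that
$$d\ge 8\ln(k^2/\delta),\qquad w\ge\log^2(kd/\delta).\tag{1}$$
In all statements, $t>0$ is a fixed real number.

**Theorem 2.1.** *Under (1), every scheme with $t$ words per point that has $k$-means ratio $\alpha$ with probability $1-\delta$ satisfies*
$$\alpha=\Omega\left(\frac{(k^2/\delta)^{2/t}}{1+\delta\log k}\right).$$

**Theorem 2.2.** *For all $k,d,w,\delta$, some scheme with $t$ words per point has ratio $O((k^2/\delta)^{2/t})$ with probability $1-\delta$.*

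A scheme has *$a$ bits of advice* if the encoder and decoder may also depend on an $a$-bit string computed from the coins and the entire dataset.

**Theorem 2.3.** *Under (1) with $\delta=1/2$, every scheme with $t$ words per point and $a\ge1$ bits of advice that has ratio $\alpha$ with probability $1/2$ satisfies $\alpha=\Omega\big((k/a)^{4/t}/(a\log k)\big)$.*

The hard datasets have $\log n=O(w)$. Taking $d$ and $w$ polylogarithmic in $k$, their exact mean and covariance fit in polylogarithmic advice.

**Theorem 2.4.** *Fix $\varepsilon>0$, let $\delta=0.1$, and put $e_t=\max\{4/t-1,2/t\}$. Some scheme with $t$ words per point outputs at most $2k$ parts and has ratio $O(k^{e_t+\varepsilon})$ against the best $k$-clustering. Under (1), for every $k'\ge k$, every scheme with $t$ words per point and at most $k'$ parts has ratio $\Omega(k^{e_t-\varepsilon})$.*

Sections 4–6 prove these theorems for sums of $z$-th powers of distances, for every fixed $z\ge1$.

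### 2.1 Lower Bounds from a Hidden Pair

Write coordinates in base $\Lambda$, slightly larger than $\sqrt\alpha$. There are about $w/\log\Lambda$ digit positions, so a message carries about $t\log\Lambda$ bits on an average position. Take $k+1$ points that agree before some position, and let exactly two of them also agree at that position. An $\alpha$-approximate clustering must find this pair. Singling it out among about $k^2$ pairs should take $2\log k$ bits, which suggests $\Lambda^t\gtrsim k^2$, or $\alpha\gtrsim k^{4/t}$.

This argument does not yet give the right exponent. An encoder that may fail with probability $0.1$ can ignore a tenth of the positions and spend the saved bits elsewhere. To prevent this, we place several hidden pairs at independent positions and use multiplicities to make all of them matter. The pairs are hidden in groups of sizes proportional to $k,k/4,k/9,\dots$. Together, these sizes control the whole lower tail of the information at a random position. They determine its required mean up to an *additive constant*, which is the accuracy needed for a constant-factor bound on $\alpha$.

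### 2.2 Upper Bounds from Periodic Quantization

A projection rounded at resolution $\Lambda^j$ and reduced modulo $B$ is informative about distances in the window $[\Lambda^j,B\Lambda^j]$. On a logarithmic scale, these windows are periodic. Hence every range $[R/\Lambda,R]$ contains the same total length of windows, even when there are gaps between them. This gives a sketch that contracts a given distance by a factor $\Lambda$ with probability $O(\Lambda^{-t})$, for fractional as well as integer $t$.

## 3 Preliminaries

Logarithms are binary and norms are Euclidean. Hidden constants may depend on $t,z,\varepsilon$ and on the constant in the definition of $t$ words. They never depend on $k,k',d,w,n,a$ or $\delta$.

**Definition 3.1 ($(k,z)$-Clustering).** The cost of a partition $(Y_1,Y_2,\dots)$ of $X$ is $\sum_i\min_{c\in\mathbb R^d}\sum_{x\in Y_i}\|x-c\|^z$. We write $\mathrm{opt}$ for the least cost of a partition into at most $k$ parts. The case $z=2$ is $k$-means.

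### 3.1 A Tree Inside the Grid

Fix $\Sigma\subset\{0,1\}^d$ with pairwise Hamming distances at least $d/4$ and $|\Sigma|\ge e^{d/8}$. A greedy choice achieves this, by Hoeffding's inequality. Given an integer $\Lambda\ge5$, put
$$L=\lfloor w/\log\Lambda\rfloor-1,\qquad R_\ell=\sqrt d\,\Lambda^{L-\ell},\qquad W_\ell=\lceil\Lambda^{z\ell}\rceil,\qquad\Gamma=R_0^z.$$
Assume $L\ge1$. Note that $\Gamma\le W_\ell R_\ell^z\le2\Gamma$.

We identify $(\sigma_0,\dots,\sigma_L)\in\Sigma^{L+1}$ with the point $\sum_\ell\Lambda^{L-\ell}\sigma_\ell\in\mathcal U$. Suppose $x$ and $y$ first differ at position $\ell$. That position contributes to $x-y$ a vector of length between $R_\ell/2$ and $R_\ell$. The later positions contribute length at most $R_\ell/(\Lambda-1)$. Thus
$$R_\ell/4\le\|x-y\|\le2R_\ell.\tag{2}$$

A *node* $v$ at level $\ell\in\{1,\dots,L\}$ is a prefix $(\sigma_0,\dots,\sigma_{\ell-1})$. A *child* of $v$ is a value $s\in\Sigma$ for the next digit. A point lies *below* the child if it begins with $(v,s)$. Points below the same child are within distance $2R_\ell/\Lambda$, and points below different children are at distance at least $R_\ell/4$. A *random node* has a uniform level and a uniform prefix.

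For a fixed encoder $F$, let $\mu_{v,s}$ be the distribution of the message of a uniform point below child $s$ of $v$. Let $\mu_v$ be its average over $s$.

### 3.2 Two Simple Lemmas

**Lemma 3.2.** *If $v$ is a random node, $s$ is a uniform child, and $M\sim\mu_{v,s}$, then $I(M;s\mid v)\le b/L$.*

*Proof.* For uniform $\sigma\in\Sigma^{L+1}$, the left side equals $\frac1L\sum_{\ell=1}^LI(F(\sigma);\sigma_\ell\mid\sigma_0,\dots,\sigma_{\ell-1})$. By the chain rule, the sum is at most the entropy of $F(\sigma)$. ∎

**Lemma 3.3.** *If $P\ll Q$ are distributions on a finite set, the negative part of $\log(P/Q)$ has expectation at most 1 under $P$.*

*Proof.* With $u=P/Q$, this expectation is $\mathbb E_Q[(u\log(1/u))_+]$, and $u\log(1/u)\le1$. ∎

## 4 The Lower Bound for $k$ Clusters

**Theorem 4.1 (Theorems 2.1 and 2.3 for general $z$).** *Assume (1), and consider a scheme for $(k,z)$-clustering with $t$ words per point and ratio $\alpha$ with probability $1-\delta$.*

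1. *Without advice, $\alpha=\Omega\big((k^2/\delta)^{z/t}/(1+\delta\log k)\big)$.*
2. *With $a\ge1$ bits of advice and $\delta=1/2$, we have $\alpha=\Omega\big((k/a)^{2z/t}/(a\log k)\big)$.*

Both parts follow from the next lemma, which allows any success probability and does not require (1).

**Lemma 4.2 (Bits per point).** *Let $\lambda>0$, and put*
$$\bar\lambda=\lceil\lambda\rceil,\qquad\eta=\lambda/\bar\lambda,\qquad H=\log\frac{k^2}{\lambda\bar\lambda}.$$
*Let $J\ge1$ be an integer with $k\ge8\bar\lambda J^2$, and let $e^{d/8}\ge2k^2/\min\{\lambda,1\}$. Suppose a $b$-bit scheme has ratio $\alpha$ with probability $e^{-\lambda}$. Set $\Lambda=\lceil65(\alpha\bar\lambda J)^{1/z}\rceil$. If $L=\lfloor w/\log\Lambda\rfloor-1\ge1$, then, for an absolute constant $C_0$,*
$$b\ge L\big((1-8\eta/J)H-C_0\big).$$

*Proof of Theorem 4.1 assuming Lemma 4.2.* For part 1, take $\lambda=2\delta$, so that $1-\delta\ge e^{-\lambda}$ and $\bar\lambda=1$. Take $J=\lceil\delta H\rceil\le2+2\delta\log k$.

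For part 2, replace the advice by a uniformly random string. This gives a scheme without advice that succeeds with probability at least $2^{-a-1}$. Take $\lambda=a+1$ and $J=\lceil H\rceil$. We may assume that $k/a$ exceeds any given constant, since otherwise the claim follows from $\alpha\ge1$.

In both cases the conditions on $k$ and $d$ hold, $H$ exceeds any given constant, and $8\eta H/J\le16$. With $C_1=C_0+16$, the lemma gives
$$b\ge(w/\log\Lambda-2)(H-C_1).$$
This also holds if $L<1$, when the right side is negative. Since $H\le2\log(k/\delta)$, condition (1) gives $(b+2H)/w\le t+O(1/H)$. Hence
$$\log\Lambda\ge\frac{w(H-C_1)}{b+2H}\ge\frac Ht-O(1).\tag{3}$$
Therefore $\alpha\bar\lambda J\ge(\Lambda/66)^z=\Omega(2^{zH/t})$, which proves both parts. ∎

Lemma 4.2 also applies to datasets of polynomial size. If $d=\Theta(\log k)$, $w=C\log k$ and $\delta$ is constant, the first inequality in (3) gives exponent $2z/t-O(1/C)$. The instances below then have $n=\mathrm{poly}(k)$.

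### 4.1 Proof of Lemma 4.2

We will reduce from the following inference problem. Let $P$ be a symmetric distribution on pairs from a finite set, with both marginals equal to $\mu$. Choose a uniformly random pair of indices from $[m]$. Give these two indices a sample from $P$, and give each other index an independent sample from $\mu$. The task is to identify the chosen pair. On the support of $\mu\times\mu$, define the likelihood ratio
$$K(M,M')=\frac{P(M,M')}{\mu(M)\mu(M')}.$$

**Lemma 4.3 (Finding a hidden pair).** *Let $m\ge4$, and let $\mathrm{err}$ be the least possible error probability. For every $T>0$,*
$$\Pr_P[K\le T]\le4\,\mathrm{err}+\frac{12\sqrt{\mathrm{err}\cdot(m+T)}}{m}.$$

We prove Lemma 4.3 in Section 4.2.

**The instance.** A *gadget of size $m$* is generated as follows. Choose a random node $v$, say at level $\ell$, and a uniform pair of indices in $[m]$, called the *twins*. Draw $m-1$ independent uniform children of $v$, one shared by the twins and one for each other index. For each index, independently draw a uniform point below its child. List each point $W_\ell$ times, in the order of the indices.

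Put $k_0=k/\bar\lambda$. For each $j=1,\dots,J$, create a group of $\bar\lambda$ gadgets of size $\lfloor k_0/(2j^2)\rfloor+1$. There are $N=\bar\lambda J$ gadgets, and their sizes $m_1,\dots,m_N$ are at least 4. Since $\sum_i(m_i-1)\le\pi^2k/12\le k-1$, we can enlarge one gadget so that $\sum_i(m_i-1)=k-1$.

Generate the gadgets independently. Finally, add copies of an independent uniform point of $\Sigma^{L+1}$ until $n=2kW_L$. This *padding point* has at least $W_L$ copies, and we assign it level $L$. The value of $n$ does not depend on the random choices.

There are $k$ *planted clusters*: the twin pairs, the other gadget points, and the padding point. Call the instance *regular* if the $N$ nodes and the padding point have distinct first digits, and the $m_i-1$ children drawn in each gadget are distinct. A union bound gives
$$\Pr[\text{regular}]\ge1-k^2/|\Sigma|\ge1-\tfrac12\min\{\lambda,1\}\ge e^{-\lambda}.$$

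**Claim 4.4.** *In a regular instance, any partition into at most $k$ parts of cost at most $\alpha\cdot\mathrm{opt}$, together with the levels of the gadgets, determines all the twins.*

*Proof.* Placing a center on one point of each planted cluster shows that $\mathrm{opt}\le2N\Gamma(2/\Lambda)^z$. By the choice of $\Lambda$, the partition costs less than $\Gamma/(2\cdot8^z)$. So for each point of level $\ell$, more than half of its copies are at distance less than $R_\ell/8$ from the centers of their parts.

Define the *zone* of a planted cluster as the union of the open balls of radius $R_\ell/8$ around its points. The $k$ zones are disjoint by (2), and each contains a center. Hence each contains the center of exactly one part. Most copies of a point therefore lie in the part associated with its zone. Two indices of a gadget are twins exactly when they have the same majority part. ∎

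**From clustering to inference.** The scheme's guarantee holds for every dataset. So with probability at least $e^{-2\lambda}$, the instance is regular and the scheme succeeds. Fix coins for which this remains true. This fixes $F$.

By Claim 4.4, all twins can now be guessed with probability at least $e^{-2\lambda}$ from the nodes and the messages. Let $\mathrm{err}_i$ be the least error probability for guessing the twins of gadget $i$ from its own node and messages. The gadgets and the padding point are independent, so the best probability of guessing all twins is $\prod_i(1-\mathrm{err}_i)$. Consequently,
$$\sum_i\mathrm{err}_i\le2\lambda.\tag{4}$$

Given its node $v$, a gadget is an instance of Lemma 4.3 with $P_v=\mathbb E_s[\mu_{v,s}\times\mu_{v,s}]$ and marginal $\mu_v$. Write $K_v$ for its likelihood ratio. For a random node $v$ and $(M,M')\sim P_v$, let
$$q(T)=\Pr[K_v(M,M')\le T].$$
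This function is the same for all gadgets. Averaging Lemma 4.3 over $v$ and using concavity of the square root gives, for every $i$,
$$q(T)\le4\,\mathrm{err}_i+12\sqrt{\mathrm{err}_i}\left(m_i^{-1/2}+\sqrt T/m_i\right).$$

**The lower tail of the information.** Fix $j\le J$. By (4), some gadget in the first $j$ groups has error at most $2\eta/j$. Its size is at least $k_0/(2j^2)$. Thus
$$q(T)\le\frac{8\eta}{j}+24\sqrt{\frac{\eta j}{k_0}}+34j^{3/2}\frac{\sqrt{\eta T}}{k_0}.$$
Recall that $2^H=k_0^2/\eta$. For $0\le y\le H$, substitute $T=2^{H-y}$ and $j=\min\{J,\lceil2^{y/5}\rceil\}$.

- The first term is at most $8\eta/J+8\cdot2^{-y/5}$.
- Since $j\le\sqrt{k_0}$ and $\eta\le1$, the second is at most $24\cdot2^{-H/8}$.
- The third is $34j^{3/2}2^{-y/2}\le97\cdot2^{-y/5}$.

Hence $q(2^{H-y})\le8\eta/J+130\cdot2^{-y/8}$. Integrating, and using Lemma 3.3 for the negative part,
$$\mathbb E\log K_v(M,M')\ge\int_0^H\big(1-q(2^{H-y})\big)\,dy-1\ge(1-8\eta/J)H-C_0.$$

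The left side is $I(M;M'\mid v)$. Given $v$ and the common child $s$, the two messages are independent. By data processing and Lemma 3.2,
$$I(M;M'\mid v)\le I(M;s\mid v)\le b/L.$$
This proves Lemma 4.2. ∎

### 4.2 Proof of Lemma 4.3

The posterior probability of a pair is proportional to its value of $K$. It is therefore optimal to output a pair maximizing $K$, breaking ties uniformly.

Let $q=\Pr_P[K\le T]$, and assume $q>0$. Let $\tau\le T$ be a median of $K$ under $P$ conditioned on $K\le T$. Then
$$\Pr_P[K\le\tau]\ge q/2,\qquad q':=\Pr_P[\tau\le K\le T]\ge q/2.$$
Put $f=K\cdot\mathbf 1[\tau\le K\le T]$. Let $Z$ be the average of $f$ over all pairs among the $m-2$ indices that were not chosen. Then $\mathbb EZ=q'$. The expansion of $\mathbb EZ^2$ has three kinds of terms.

- Two disjoint pairs contribute $q'^2$.
- Two pairs sharing exactly one index contribute $\mathbb E_M[(\mathbb E_{M'}f(M,M'))^2]$, with $M,M'\sim\mu$ independent. This is at most $q'$, because $\mathbb E_{M'}K(M,M')=1$. Such terms form at most an $8/m$ fraction.
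- Two equal pairs contribute at most $Tq'$. Such terms form at most a $16/m^2$ fraction.

With $\theta=16(m+T)/m^2$, the Cauchy–Schwarz inequality gives
$$\Pr[Z>0]\ge\frac{q'}{q'+\theta}\ge\frac{q}{q+2\theta}.$$
Independently of $Z$, the chosen pair has $K\le\tau$ with probability at least $q/2$. When both events occur, another pair has at least as large a value of $K$, so the optimal rule errs with probability at least $1/2$. Thus
$$\mathrm{err}\ge\frac{q^2}{4(q+2\theta)}.$$
It follows that $q\le4\,\mathrm{err}+\sqrt{8\theta\,\mathrm{err}}$, which implies the lemma. ∎

## 5 The Lower Bound with Extra Clusters

A decoder with spare clusters can separate all suspected twins. We therefore replace single points by large clouds, and show that the message distributions of different clouds overlap.

**Theorem 5.1 (Lower bound of Theorem 2.4 for general $z$).** *Assume (1) with $\delta=0.1$, and fix $t'>t$. For every $k'\ge k$, a scheme with $t$ words per point that outputs at most $k'$ parts and has ratio $\alpha$ with probability $0.9$ satisfies*
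$$\alpha=\Omega\big(k^{z/t'}+k^{2z/t'-1}\big).$$

For children $s_1,\dots,s_m$ of a node $v$, write $\mu_i=\mu_{v,s_i}$ and define their *overlap*
$$V=\sum_M\Big(\sum_{i=1}^m\mu_i(M)-\max_i\mu_i(M)\Big).$$
The least error probability for guessing a uniform label $i$ from a message $M\sim\mu_i$ is $V/m$.

**Lemma 5.2 (Overlap).** *Fix $v$, and let $2\le m\le T\le q^2m^2/96$. Suppose that $\Pr[\mu_{v,s}(M)\le T\mu_v(M)]\ge q$ for uniform $s$ and $M\sim\mu_{v,s}$. Then $m$ independent uniform children have overlap at least $q^2m^2/(12T)$ with probability at least $1/2$.*

*Proof of Theorem 5.1 assuming Lemma 5.2.* Set
$$q=(1-t/t')/3,\qquad N=\lceil6/q\rceil,\qquad m=\lfloor(k-1)/N\rfloor.$$
Take any $T\in[m,q^2m^2/96]$, and put
$$\Lambda=\lfloor T^{1/t'}\rfloor,\qquad\beta=\frac{q^2m}{12T},\qquad n_0=\lceil8\beta^{-2}(k'\ln m+4)\rceil.$$

Generate $N$ independent gadgets. Each has a random node, say at level $\ell$, and $m$ independent uniform children $s_1,\dots,s_m$. It contains $n_0W_\ell$ independent points. Each point draws a uniform *label* $i\in[m]$ and is then uniform below $s_i$. Pad with copies of the origin until $n=Nn_0W_L$. Using one center below each child and one at the origin gives
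$$\mathrm{opt}\le2Nn_0\Gamma(2/\Lambda)^z.\tag{5}$$

Fix the scheme's coins. By (1), as $k\to\infty$,
$$b/L\le(t+o(1))\log\Lambda\le(t/t'+o(1))\log T.$$
By Lemmas 3.2 and 3.3, the positive part of $\log(\mu_{v,s}(M)/\mu_v(M))$ has mean at most $b/L+1$. Markov's inequality shows that, for large $k$, this likelihood ratio is at most $T$ with probability at least $2q$. So a random node satisfies the hypothesis of Lemma 5.2 with probability at least $q$.

Consequently, with probability at least $1-(1-q/2)^N\ge0.95$, some gadget has $V\ge\beta m$. With probability at least $1-k^2/(2|\Sigma|)\ge0.95$, the children within each gadget are distinct. Condition on nodes and children with both properties, and fix a gadget with $V\ge\beta m$. Let $\ell$ be its level.

For each point in this gadget, consider one minus the largest posterior probability of a label, given the point's message. These numbers are independent, lie in $[0,1]$, and have mean $V/m\ge\beta$. By Hoeffding's inequality, their average is at least $3\beta/4$, except with probability $e^{-n_0\beta^2/8}$.

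Now condition also on all messages, and suppose this average is at least $3\beta/4$. The output partition is fixed, while the labels remain independent. There are at most $m^{k'}$ ways to give a label to each part. By Hoeffding's inequality again, each way mislabels at least a $\beta/2$ fraction of the gadget, except with probability $e^{-n_0\beta^2/8}$. The exceptional probabilities in these two steps sum to at most $2e^{-4}<0.04$.

Give each part the label $i$ for which the set of points below $s_i$ is nearest to the part's center. By (2), a mislabeled point is at distance at least $R_\ell/8$ from its center. Thus, with probability at least $0.86$, the partition costs at least $\beta n_0\Gamma/(2\cdot8^z)$.

This holds for every setting of the coins, so this event intersects the event that the scheme succeeds. Comparing with (5),
$$\alpha\ge\frac{\beta(\Lambda/16)^z}{4N}=\Omega(mT^{z/t'-1}).$$
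The two endpoints of the range of $T$ give the theorem. ∎

### 5.1 Proof of Lemma 5.2

Fix a message $M$ with $\mu_v(M)>0$. Put
$$Z_i=\mu_i(M)/\mu_v(M),\qquad U_i=Z_i\mathbf 1[Z_i\le T]/T.$$
The $U_i$ are independent and lie in $[0,1]$. Their common mean $u=u(M)$ is at most $1/T\le1/m$. The hypothesis says that $\sum_M\mu_v(M)u(M)\ge q/T$.

The sum of a list minus its maximum is nondecreasing in each entry, and $\max_iU_i\le1-\prod_i(1-U_i)$. Therefore
$$\mathbb E\Big[\sum_iZ_i-\max_iZ_i\Big]\ge T\big(mu-1+(1-u)^m\big)\ge T\left(\tbinom m2u^2-\tbinom m3u^3\right)\ge\frac{Tm^2u^2}{6}.$$
Averaging over $M\sim\mu_v$ and using Jensen's inequality gives $\mathbb EV\ge q^2m^2/(6T)\ge16$.

Let $V_{-i}$ be the overlap with child $i$ omitted. Then
$$V-V_{-i}=\sum_M\min\Big\{\mu_i(M),\max_{j\ne i}\mu_j(M)\Big\}\in[0,1].$$
For each $M$, summing these minima over $i$ counts every value except the largest, and counts the second largest once more. Hence $\sum_i(V-V_{-i})\le2V$. The Efron–Stein inequality [BLM13, Theorem 3.1] gives
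$$\operatorname{Var}V\le\sum_i\mathbb E(V-V_{-i})^2\le2\,\mathbb EV.$$
By Chebyshev's inequality, $\Pr[V<\mathbb EV/2]\le8/\mathbb EV\le1/2$. ∎

## 6 Matching Sketches

**Theorem 6.1 (Upper bounds for general $z$).** *For all $k,d,w$, there are schemes with $t$ words per point that output:*

1. *at most $k$ parts, with ratio $O((k^2/\delta)^{z/t})$ with probability $1-\delta$;*
2. *at most $2k$ parts, with ratio $O(k^{\max\{2z/t-1,\,z/t\}+\varepsilon})$ with probability $0.9$.*

**The encoder.** The parameters are integers $B\ge2$ and $h\ge1$. In this section, put $D=\lceil t\rceil$ and $\Lambda=B^{D/t}\ge B$. For each integer $j$ with $-h\le j\le\log_\Lambda(2^w\sqrt d)$ and each $i\in[D]$, draw an independent $g_{ji}\sim\mathcal N(0,I_d)$. The message of $x$ consists of the values
$$F_{ji}(x)=\lfloor\langle g_{ji},x\rangle/\Lambda^j\rfloor\bmod B.$$
Each scale $j$ has $B^D=\Lambda^t$ possible values. Encoding the scales jointly takes
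$$b\le tw+t\log d+t(h+1)\log\Lambda+1\tag{6}$$
bits. Let $|\cdot|_B$ denote distance to the nearest multiple of $B$. From two messages, the decoder can compute
$$\rho_u(x,y)=\max_{j,i}\ \Lambda^j\big(|F_{ji}(x)-F_{ji}(y)|_B-u\big)_+.$$
Write $\rho=\rho_1$. The triangle inequality for $|\cdot|_B$ gives, for any five points,
$$\rho_4(y_0,y_4)\le\sum_{l=1}^4\rho(y_{l-1},y_l).\tag{7}$$

**Reference centers.** For the analysis, replace each optimal center by its nearest data point and remove duplicates. Call the resulting points $c_i$. Let $c(x)$ be the one nearest to $x$, and let $X_i$ be the cluster of $c_i$. Define
$$\Phi_i=\sum_{x\in X_i}\|x-c_i\|^z,\qquad S_i=\sum_{x\in X_i}\rho(x,c_i)^z,\qquad\kappa_i=\max_{j\ne i}\frac{\|c_i-c_j\|}{\rho_4(c_i,c_j)},$$
with an empty maximum equal to 0. Let $\Phi=\sum_i\Phi_i\le2^z\mathrm{opt}$ and $S=\sum_iS_i$. Put $Q=\max\{1,(S/\Phi)^{1/z}\}$, with $Q=1$ if $\Phi=0$.

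For a nonempty set $A$ of data points, write $\rho(x,A)=\min_{y\in A}\rho(x,y)$ and $\mathrm{cost}_\rho(A)=\sum_{x\in X}\rho(x,A)^z$. The set $A$ *induces* the partition that assigns each point to a $\rho$-nearest member of $A$.

**Lemma 6.2 (Lifting).** *If every $\kappa_i$ is finite, the partition induced by $A$ has cost*
$$O\Big(\Phi+\sum_i\kappa_i^z\Big(S_i+\sum_{x\in X_i}\rho(x,A)^z\Big)\Big).$$

The constants in the next two lemmas do not depend on $B$ or $h$.

**Lemma 6.3 (Expansion).** *For every fixed $p\ge1$ and all $x,y\in\mathcal U$, we have $\mathbb E\rho(x,y)^p=O(\|x-y\|^p)$.*

**Lemma 6.4 (Contraction).** *There is a constant $C$ such that any distinct $c,c'\in\mathcal U$, at distance $R$, satisfy:*

1. *$\Pr[\rho_4(c,c')\le R/\Lambda^l]\le C^{l+1}\Lambda^{-tl}$ for $l=1,\dots,h$;*
2. *$\Pr[\rho_4(c,c')\le QR/\Lambda]\le C\Lambda^{-t}$.*

*Proof of Theorem 6.1 assuming Lemmas 6.2–6.4.* For part 1, take $h=1$ and the least $B\ge2$ with $B^D\ge Ck^2/\delta$. Then $\Lambda^t=O(k^2/\delta)$, and (6) gives $t$ words per point. The decoder outputs the partition induced by a set $A$ of at most $k$ data points minimizing $\mathrm{cost}_\rho$. In particular, $\mathrm{cost}_\rho(A)\le S$.

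By Lemma 6.4(2) and a union bound, all $\kappa_i\le\Lambda/Q$ with probability at least $1-\delta$. Lemma 6.2 then bounds the cost by
$$O(\Phi+\Lambda^zS/Q^z)=O(\Lambda^z\,\mathrm{opt}).$$

For part 2, fix $t'\in(0,t)$. Take $B$ to be a constant large enough that $C^{l+1}\Lambda^{-tl}\le\Lambda^{-t'l}$ for all $l\ge1$. Take the least $h$ with $\Lambda^{t'h}\ge100k^2$. Again (6) gives $t$ words per point.

The decoder uses the facility-location relaxation, as in [JV01]. It computes
$$f=\frac1k\min_{|A|\le k}\mathrm{cost}_\rho(A)\le S/k,$$
and outputs the partition induced by a smallest set $A$ minimizing $\mathrm{cost}_\rho(A)+f|A|$. The minimum is at most $2kf$, so $|A|\le2k$ if $f>0$. If $f=0$, then $|A|\le k$. Adding $c_i$ to $A$ cannot improve the objective, so
$$\sum_{x\in X_i}\rho(x,A)^z\le S_i+S/k.$$

Lemma 6.4(1) gives $\Pr[\kappa_i\ge\Lambda^l]\le k\Lambda^{-t'l}$ for $l\le h$. Put $\bar\kappa_i=\min\{\kappa_i,\Lambda^h\}$. With probability $0.99$, we have $\kappa_i=\bar\kappa_i$ for all $i$. If $\Phi=0$, this event already gives cost zero, so assume $\Phi>0$.

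By Lemma 6.3 and Jensen's inequality, every fixed moment of $S_i/\Phi_i$ is bounded when $\Phi_i>0$. When $\Phi_i=0$, we have $S_i=0$. Markov's inequality and a union bound show that, with probability $0.99$, all $S_i=O(k^{\varepsilon/2}\Phi_i)$. On these two events, Lemma 6.2 bounds the ratio by
$$O\Big(1+k^{\varepsilon/2}\sum_i\omega_i\bar\kappa_i^z\Big),\qquad\omega_i=\frac{\Phi_i}{\Phi}+\frac1k,\qquad\sum_i\omega_i\le2.$$

Fix $0<p<\min\{1,t'/z\}$. Since $\Lambda$ is constant, $\Pr[\bar\kappa_i\ge y]=O(ky^{-t'})$ for all $y\ge1$. Integration gives $\mathbb E\bar\kappa_i^{zp}=O(k^{zp/t'})$, and therefore
$$\mathbb E\Big(\sum_i\omega_i\bar\kappa_i^z\Big)^p\le\sum_i\omega_i^p\,\mathbb E\bar\kappa_i^{zp}=O(k^{1-p+zp/t'}).$$
With probability $0.99$, the sum is thus $O(k^{1/p-1+z/t'})$. Taking $t'$ close enough to $t$ and $p$ close enough to $\min\{1,t/z\}$ proves part 2. ∎

### 6.1 Proofs of the Lemmas

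*Proof of Lemma 6.2.* Put $e(x)=\rho(x,A)+\rho(x,c(x))$. In the part assigned to $y\in A$, let $x_0$ minimize $e$, and use $c(x_0)$ as the center. For any $x\in X_i$ in this part, apply (7) to $c_i,x,y,x_0,c(x_0)$. This gives $\rho_4(c_i,c(x_0))\le e(x)+e(x_0)\le2e(x)$. Hence
$$\|x-c(x_0)\|\le\|x-c_i\|+2\kappa_ie(x).$$
Take $z$-th powers and sum. ∎

*Proof of Lemma 6.3.* Since $|\lfloor y\rfloor-\lfloor y'\rfloor|<|y-y'|+1$ for all reals $y,y'$, the $(j,i)$ term in $\rho(x,y)$ is at most $\psi_j(\langle g_{ji},x-y\rangle)$, where
$$\psi_j(\xi)=\min\{|\xi|,B\Lambda^j\}\cdot\mathbf 1[|\xi|>\Lambda^j].$$
For fixed $\xi$, the last nonzero $\psi_j(\xi)$ is at most $|\xi|$. Because $2\le B\le\Lambda$, the preceding ones are at most $|\xi|,|\xi|/2,|\xi|/4,\dots$. So $\sum_j\psi_j(\xi)^p\le3|\xi|^p$. Every $\langle g_{ji},x-y\rangle$ has the distribution of $\gamma\|x-y\|$ for a standard normal $\gamma$. Bounding the maximum by the sum gives
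$$\mathbb E\rho(x,y)^p\le3D\,\mathbb E|\gamma|^p\,\|x-y\|^p.\qquad∎$$

*Proof of Lemma 6.4.* Put $u=(c-c')/R$ and $\gamma_{ji}=\langle g_{ji},u\rangle$. These are independent standard normal variables. If $\rho_4(c,c')\le r$, then every one of the following events occurs:
$$E_{ji}(r):\qquad\operatorname{dist}(R\gamma_{ji},\,B\Lambda^j\mathbb Z)\le6\max\{\Lambda^j,r\}.$$
For fixed $p\ge0$, the normal density times $(1+|\gamma|)^p$ is $O(e^{-|\gamma|})$. Also, $\sum_{l\in\mathbb Z}e^{-|y+l\pi_0|}\le1+2/\pi_0$ for all $y$ and all periods $\pi_0>0$. Integrating over $|y|\le6\max\{\Lambda^j,r\}/R$, with $\pi_0=B\Lambda^j/R$, gives
$$\mathbb E\big[(1+|\gamma_{ji}|)^p\mathbf 1_{E_{ji}(r)}\big]=O(\theta_j(r)),\qquad\theta_j(r)=\frac{\max\{\Lambda^j,r\}}{\min\{B\Lambda^j,R\}}.\tag{8}$$

Take $r=R/\Lambda^l$, and call $j$ *active* if $\theta_j(r)<1$. For active $j$, the quantity $\log(1/\theta_j(r))$ is the logarithmic length of $[\Lambda^j,B\Lambda^j]\cap[r,R]$. Since $1\le R\le2^w\sqrt d$ and $l\le h$, every active scale is stored. The interval $[r,R]$ spans exactly $l$ periods of the windows. So at most $l+1$ scales are active, and the product of their $\theta_j(r)$ is $B^{-l}$. Multiplying (8), with $p=0$, over the active $j$ and all $i\in[D]$ proves part 1.

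For part 2, take $r=R/\Lambda$. Let $\mathcal I$ be the set of pairs $(j,i)$ with $j$ active. Then $|\mathcal I|\le2D$ and $\prod_{\mathcal I}\theta_j(r)=\Lambda^{-t}$. To separate $Q$ from these coordinates, define
$$\rho'(x,y)=\max_{(j,i)\notin\mathcal I}\psi_j(\langle g_{ji},x-y\rangle)+\sum_{(j,i)\in\mathcal I}|\langle g_{ji}-\gamma_{ji}u,\,x-y\rangle|.$$
Let $Y=\big(\sum_x\rho'(x,c(x))^z/\Phi\big)^{1/z}$, with $Y=0$ if $\Phi=0$. The variable $Y$ is independent of $(\gamma_{ji})_{\mathcal I}$. Put $p=2D+z$. The proof of Lemma 6.3 and the Gaussian moment bounds give $\mathbb E\rho'(x,y)^p=O(\|x-y\|^p)$, so $\mathbb EY^p=O(1)$ by Jensen's inequality.

We have $\rho(x,y)\le\rho'(x,y)+\|x-y\|\sum_{\mathcal I}|\gamma_{ji}|$. Minkowski's inequality therefore gives
$$Q\le1+Y+\sum_{\mathcal I}|\gamma_{ji}|\le(1+Y)\prod_{\mathcal I}(1+|\gamma_{ji}|).$$
If $\rho_4(c,c')\le Qr$, then for some integer $l\ge0$ we have $Q\ge2^l$ and all the events $E_{ji}(2^{l+1}r)$ occur. Note that $\theta_j(2^{l+1}r)\le2^{l+1}\theta_j(r)$. By Markov's inequality, independence and (8), the probability for a given $l$ is at most
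$$2^{-lp}\,\mathbb E(1+Y)^p\prod_{\mathcal I}O\big(2^{l+1}\theta_j(r)\big)=O(2^{-lz}\Lambda^{-t}).$$
Summing over $l$ proves part 2. ∎

**Remark 6.5 (PRONE uses one word).** Let $f(x)$ be PRONE's projection $\langle g,x\rangle$, rounded to the nearest multiple of $k^{-3}$. With probability $0.99$, we have $\|g\|_1\le100d$, and then every $f(x)$ fits in $w+O(\log(kd))$ bits. Distinct grid points are at distance at least 1, so rounding changes a projected distance by at most $k^{-3}\|x-y\|$.

The proof of Lemma 6.2 applies unchanged to $\rho=\rho_4=|f(x)-f(y)|$. For large $k$, the Gaussian estimates in [CHH+23, Section 4] give $\kappa_i=O(k^2)$ and $S=O(\Phi)$ with any desired constant probability. Seeding with $k$-means++ has expected $\rho$-cost $O(S\log k)$. The rounded algorithm therefore retains the ratio $O(k^4\log k)$.

## 7 Conclusion and Limitations

With $t$ words per point, the optimal approximation exponent for $k$-means is $4/t$. With extra clusters, it is $\max\{4/t-1,2/t\}$. In particular, the exponent of PRONE cannot be improved by changing its projection, its one-dimensional clustering routine, or both, as long as it keeps one word per point.

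Our lower bounds concern partitions computed from the messages. They are not running-time lower bounds, and they do not restrict algorithms that return to the original points to compute a new clustering. The coreset stage of [CHH+23] does exactly that. Our decoders use exhaustive search and serve only to show that the lower bounds are tight.

For constant failure probability, a factor $\log k$ separates Theorems 2.1 and 2.2. The hard instances also have logarithmic dimension. We do not know the optimal exponent for nonlinear encoders when the input dimension is constant.
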